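# A Product Rule for Minimax Estimation on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any univariate regularizer becomes a multivariate one when it is applied along every axis-parallel line of a lattice. Sadhanala, Wang, Hu and Tibshirani (2021) analyzed this construction for trend filtering and found a phase transition at effective smoothness $s=1/2$. We show that the transition belongs to the construction itself. Put arbitrary seminorms on the $d$ axes, with marginal minimax rates of orders $s_1,\dots,s_d>1/2$, and set $1/s=\sum_j 1/s_j$. If $s\ge 1/2$, the marginal rates determine the joint minimax rate up to logarithms, and penalized least squares attains it. This requires no further assumption when the lines are combined in mean square, and one homogeneity condition when they are summed. If $s<1/2$, the marginal rates no longer determine the joint rate, and among summed penalties trend filtering is the hardest case.

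The main tool is a product formula for localized Gaussian widths, proved through Pisier's $K$-convexity theorem. As applications, we prove the conjecture of Sadhanala et al. on coordinate-specific orders, and we find the sharp metric entropy exponent for functions whose slices lie in given convex classes.

## 1 Introduction

Let $Z=Z_1\times\dots\times Z_d$ be a product of finite sets, with $|Z_j|=N_j$ and $n=\prod_jN_j$. At each point of $Z$ we observe an unknown signal $\theta_0$ plus an independent $N(0,\sigma^2)$ error. A factor $Z_j$ may be a time grid, a set of scattered sites, or the vertex set of a graph.

Norms $\|\cdot\|_p$ and inner products on a finite set are always taken with respect to the uniform probability measure. *White noise* on a set of size $N$ is the standard Gaussian vector $\xi$ for this inner product, so its entries are i.i.d. $N(0,N)$. The model is then
$$y=\theta_0+\tau\xi,\qquad \tau=\sigma/\sqrt n. \tag{1}$$
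A *penalty* is a seminorm that vanishes on constants. The minimax risk over the unit ball of a penalty $P$ is
$$R(P,\tau)=\inf_{\hat\theta}\ \sup_{P(\theta_0)\le1}\mathbb E\|\hat\theta-\theta_0\|_2^2 .$$
We write $R_L(P,\tau)$ when the infimum is restricted to linear estimators.

Set $L=\log(en)$. We write $a\lesssim b$ for $a\le Cb$ and $a\preceq b$ for $a\le CL^Cb$. The two-sided versions are $\asymp$ and $\approx$. Constants depend only on $d$, the smoothness orders, and the constants in the hypotheses.

### 1.1 Review: Kronecker trend filtering

Let $D^{(r)}$ be the difference matrix of order $r=k+1$ on $N>r$ evenly spaced points, and define
$$V_r(v)=N^{r-1}\sum_i|(D^{(r)}v)_i|,\qquad H_r(v)=N^r\max_i|(D^{(r)}v)_i| .$$
The first is the trend filtering penalty, and the second is a discrete Hölder seminorm. Kronecker trend filtering (KTF) penalizes the average of $V_r$ over all axis-parallel lines.

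With $s=r/d$, Sadhanala et al. (2021) proved that the minimax rate over the corresponding ball is $n^{-2s/(2s+1)}$ for $s\ge1/2$ and $n^{-s}$ for $s<1/2$, up to logarithms, and that KTF attains it. In their Section 9.4 they conjectured that, for coordinate-specific orders $k_j$, the role of $s$ is played by $(\sum_j1/(k_j+1))^{-1}$.

Their upper bound rests on the singular values and vectors of $D^{(r)}$, and their lower bound on embedded Hölder and $\ell_1$ balls. Neither ingredient is available for a general penalty.

### 1.2 Kronecker regularization

Let $P_j$ be any penalty on $\mathbb R^{Z_j}$, and let $q\in[1,\infty]$. Define the *Kronecker penalty* and its estimator by
$$P(\theta)=\sum_{j=1}^d\big\|\,x_{-j}\mapsto P_j\big(\theta(\cdot,x_{-j})\big)\,\big\|_q, \tag{2}$$
$$\hat\theta=\operatorname*{argmin}_\theta\ \tfrac12\|y-\theta\|_2^2+\lambda P(\theta). \tag{3}$$
KTF is the case $q=1$, $P_j=V_r$. For $q=2$ the lines are combined in mean square, and for $q=\infty$ every line is constrained.

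We ask whether the difficulty of the $d$ marginal problems determines the difficulty of the joint problem. For quadratic penalties it does, because Kronecker products of eigenvectors diagonalize everything. For other penalties, the marginal rates may be attainable only by nonlinear methods, and nonlinear maps have no Kronecker product. Moreover, smoothing along one axis can increase the penalty along another. We show that the answer is nonetheless yes when $s\ge1/2$, and no in general when $s<1/2$.

### 1.3 Related work

The closest work is Sadhanala et al. (2021), which builds on Hütter and Rigollet (2016) and Sadhanala et al. (2016, 2017). Our upper bound follows the familiar plan of splitting the noise into a low-dimensional part and a part that is small in the dual norm (Wang et al., 2016). What is new is that a split with Kronecker structure exists for every penalty.

**Anisotropic smoothness.** The rule $1/s=\sum_j1/s_j$ is classical for Nikol'skii and Besov classes; see Neumann (2000) and Kerkyacharian et al. (2001). Quadratic Kronecker penalties are standard in array smoothing (Currie et al., 2006). These results rely on explicit bases or kernels.

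**General convex classes.** Local entropy characterizes the minimax risk over a convex set (Neykov, 2023), and localized Gaussian width governs least squares (Chatterjee, 2014). See also Prasadan and Neykov (2024) and Pathak and Zhivotovskiy (2026). We know of no earlier result that computes these quantities for (2) from general factors.

**Banach space theory.** Our main external input is Pisier's bound on the $K$-convexity constant. Using $K$-convexity to interpolate spaces of Gaussian sums is a known device (Hytönen et al., 2017). Lemma 1(b) is close in spirit to the $\ell$-position of Figiel and Tomczak-Jaegermann (1979). Kur et al. (2024) applied this circle of ideas to minimum norm interpolation.

### 1.4 Summary and outline

- Section 2 defines the effective dimension of a penalty and shows that linear maps certify it, from above and from below.
- Section 3 gives the product formula, which holds for all penalties.
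- Section 4 relates effective dimension to marginal minimax risk.
- Section 5 gives the product rule for $s\ge1/2$ (Corollary 1), settles coordinate-specific KTF, and shows that the rule fails for $s<1/2$.
- Section 6 gives the sharp entropy theorem on arbitrary product probability spaces.

All proofs are in Appendix A.

## 2 Basic properties

### 2.1 Effective dimension

For a seminorm $P$ on a set of size $N$, for $p\in[1,\infty]$ and $\delta\ge0$, define
$$h_{p,\delta}(u)=\max\{\langle u,v\rangle:\ \|v\|_p\le1,\ \delta P(v)\le1\},\qquad m_p(P,\delta)=\mathbb E\,h_{p,\delta}(\xi)^2 .$$
We call $m_p$ the *effective dimension*. The quantity $\delta\sqrt{m_p(P,\delta)}$ is the root mean square Gaussian width of $\{v:P(v)\le1,\ \|v\|_p\le\delta\}$.

By set inclusions, $m_p(P,\delta)$ is nonincreasing in $p$ and in $\delta$, while $\delta^2m_p(P,\delta)$ is nondecreasing in $\delta$. It is also constant near $\delta=0$, and hence continuous on $[0,\infty)$. For a penalty, $1\le m_p\le N^2$.

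We write $p'$ for the conjugate exponent, $P^*(u)=\sup_{P(v)\le1}\langle u,v\rangle$, and $[Y]=(\mathbb EY^2)^{1/2}$ for a real random variable $Y$. The function $P^*$ is a norm on $(\ker P)^\perp$ and is infinite elsewhere.

### 2.2 Linearization

The *linear part* of a square-integrable function $u(\xi)$ is the linear map $Uv=\mathbb E\big(\langle\xi,v\rangle\,u(\xi)\big)$.

**Theorem 1** (Pisier, 1989, Theorem 2.5, with John's theorem). *Let $\xi$ be a standard Gaussian vector. Let $u(\xi)$ take values in a space of dimension at most $N$ with seminorm $\Psi$, and let $U$ be its linear part. Then*
$$[\Psi(U\xi)]\le K\,[\Psi(u(\xi))],\qquad K=C\log(eN),$$
*where $C\geq 1$ is universal.*

**Lemma 1.** *Let $P$ be a seminorm, $p\in[1,\infty]$, $\delta>0$ and $m=m_p(P,\delta)$.*

*(a) There is a matrix $S$ with $[\|S\xi\|_{p'}]\le K\sqrt m$ and $[P^*((I-S)\xi)]\le K\delta\sqrt m$.*

*(b) There is a matrix $A$ with $[\|A\xi\|_p]\le K$, $[P(A\xi)]\le K/\delta$ and $\operatorname{tr}A\ge\sqrt m/2$. It commutes with every permutation that preserves $P$.*

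*(c) Every matrix $B$ satisfies $\operatorname{tr}B\le\sqrt m\,\big([\|B\xi\|_p]+\delta[P(B\xi)]\big)$.*

**Remark 1.** The lemma does not say that linear smoothers are optimal. The matrix $S$ is applied to the noise in the analysis of a nonlinear estimator, and $A$ defines a Gaussian prior. Their value is that, being linear, they have Kronecker products.

## 3 Interlude: Gaussian width on lines

For a positive function $M$, put $W_M(\epsilon)=\sup_{0<\delta\le\epsilon}\delta\sqrt{M(\delta)}$.

**Theorem 2** (Product formula). *Let $P_1,\dots,P_d$ be arbitrary penalties, let $q\in[1,\infty]$, and let $P$ be given by (2). Set $M(\delta)=\prod_jm_q(P_j,\delta)$. For every $\epsilon>0$,*
$$L^{-d-1/2}\,W_M(\epsilon)\ \lesssim\ \epsilon\sqrt{m_q(P,\epsilon)}\ \lesssim\ L^{d+3/2}\,W_M(\epsilon). \tag{4}$$
*Moreover, there is a matrix $S$ such that*
$$[\|S\xi\|_{q'}]\lesssim L^{d+1/2}\sqrt{M(\epsilon)},\qquad [P^*((I-S)\xi)]\lesssim L^{d+3/2}\,W_M(\epsilon). \tag{5}$$
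*The constants depend only on $d$.*

**Remark 2.** Effective dimensions therefore multiply, unless a finer scale dominates. If $m_q(P_j,\delta)$ behaves like $\delta^{-1/s_j}$, then $\delta\sqrt{M(\delta)}$ behaves like $\delta^{1-1/(2s)}$. The supremum is attained at $\delta=\epsilon$ exactly when $s\ge1/2$. This is the source of the phase transition.

## 4 Smoothness classes

A *profile of order $r$* is a bounded nonincreasing function $\mu:(0,\infty)\to[1,\infty)$ such that $\delta^{1/r}\mu(\delta)$ is nondecreasing. The main example is the *power profile* with radius $\rho$,
$$\mu(\delta)=\min\big\{N,\ \max\{1,(\rho/\delta)^{1/r}\}\big\}. \tag{6}$$

**Assumption A.** For each $j$ there is a profile $\mu_j$ of order $s_j>1/2$ such that $m_p(P_j,\delta)\approx\mu_j(\delta)$ for all $\delta>0$ and $p\in\{2,q\}$.

For $q=2$, this assumption only specifies the marginal minimax rates.

**Proposition 1.** *Let $P$ be a penalty and $\mu$ a profile of order $r>1/2$. Then $m_2(P,\delta)\approx\mu(\delta)$ for all $\delta$ if and only if*
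$$R\big(P,\ \delta/\sqrt{\mu(\delta)}\big)\approx\delta^2\quad\text{for all }\delta .$$

For the power profile, the latter condition is the usual statement of a nonparametric rate at every noise level $t$:
$$R(P,t)\approx\min\big\{Nt^2,\ \max\{t^2,\ \rho^{2/(2r+1)}t^{4r/(2r+1)}\}\big\}.$$

For $q\ne2$, Assumption A adds a homogeneity condition, $m_q\approx m_2$. It plays the role of incoherence in the analysis of KTF. It holds for all stationary penalties and for difference penalties.

**Proposition 2.** *If a penalty $P$ is invariant under a transitive group of permutations, such as cyclic shifts, then $m_1(P,\delta)\approx m_\infty(P,\delta)$ for all $\delta$.*

**Proposition 3.** *If a penalty $P$ satisfies $V_r\le\rho P\le H_r$, then $m_p(P,\delta)\approx\mu(\delta)$ for all $p$ and $\delta$, where $\mu$ is the power profile (6).*

## 5 Estimation theory

Throughout this section, Assumption A holds and $P$ is the Kronecker penalty (2). Define $s$ and $\mu$, and the unique positive number $\delta_n$, by
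$$\frac1s=\sum_j\frac1{s_j},\qquad \mu=\prod_j\mu_j,\qquad \delta_n^2=\tau^2\mu(\delta_n). \tag{7}$$

### 5.1 Upper bounds on estimation risk

**Theorem 3.** *There is a constant $C$ such that, with $\lambda_n=CL^C\tau W_\mu(\delta_n)$, the estimator (3) satisfies*
$$\mathbb E\|\hat\theta-\theta_0\|_2^2\le CL^C\delta_n^2+4\lambda P(\theta_0)$$
*for every $\lambda\ge\lambda_n$ and every $\theta_0$. In particular, $R(P,\tau)\preceq\tau W_\mu(\delta_n)$.*

### 5.2 Lower bounds on estimation risk

**Theorem 4.** *We have $R(P,\tau)\succeq\delta_n^2$.*

If $s\ge1/2$, then $\delta^2\mu(\delta)$ is nondecreasing, so $\tau W_\mu(\delta_n)=\delta_n^2$. The two bounds then match, which gives our main result.

**Corollary 1** (Product rule). *If $s\ge1/2$, then $R(P,\tau)\approx\delta_n^2$, and (3) with $\lambda=\lambda_n$ attains this rate. For power profiles with $\rho_j=\sigma=1$ and $N_j\ge n^{s/(s_j(2s+1))}$ for every $j$, the rate is*
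$$n^{-2s/(2s+1)}.$$

**Remark 3.** By Proposition 1, the case $q=2$ uses nothing about the penalties except their marginal minimax risks. By Proposition 2, the same is true for every $q$ when the penalties are stationary. The condition on $N_j$ serves only to simplify (7). It is automatic when the orders are equal and the side lengths are equal.

**Remark 4.** Theorem 4 is proved with a Gaussian prior whose covariance is a Kronecker product. For $s\ge1/2$, a separable Gaussian prior is thus least favorable up to logarithms, whatever the penalties are.

### 5.3 Coordinate-specific smoothness

For trend filtering, Theorem 3 is sharp in every regime. So for $q=1$, trend filtering classes are the hardest among all classes with the same profiles.

**Theorem 5.** *Let $q=1$ and $P_j=V_{r_j}/\rho_j$, with arbitrary integers $N_j>r_j=k_j+1$ and arbitrary $\rho_j,\sigma>0$. Then*
$$R(P,\tau)\approx\tau W_\mu(\delta_n),$$
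*where $\mu_j$ is the power profile with parameters $(N_j,r_j,\rho_j)$. The estimator (3) attains this rate.*

The following special case is the conjecture of Sadhanala et al. (2021, Section 9.4).

**Corollary 2.** *Let $N_j=N$, $\sigma=1$, $s=(\sum_j1/(k_j+1))^{-1}$ and $r_0=\min_j(k_j+1)$. Consider the signals whose absolute differences of order $k_j+1$ in direction $j$, summed over all positions and directions, total at most $C_n$. If $N^{-r_0(2s+1)/(2s)}\le C_n/n\le1$, then the minimax risk over this class is*
$$\approx\ \frac{C_n}{n}+\Big(\frac{C_n}n\Big)^{2/(2s+1)},$$
*and coordinate-specific KTF attains it.*

**Remark 5.** Under other scalings, $s$ alone need not describe the rough regime. Take $(k_1,k_2,k_3)=(0,0,1)$, $N_j=N$ and $\rho_j=\sigma=1$, so that $s=2/5$. The supremum in $W_\mu$ is attained at $\delta=1/N$, and the rate is $n^{-5/12}$ rather than $n^{-2/5}$.

### 5.4 Failure of the product rule below the boundary

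By Proposition 3, the penalties $V_r$ and $H_r$ have the same profile. By Proposition 1, their marginal minimax risks agree at all noise levels, up to logarithms.

**Theorem 6.** *Let $N_j=N$, $\sigma=1$ and $s=r/d<1/2$. Then $R(P,\tau)$ obeys the following bounds.*

| | all $P_j=V_r$ | all $P_j=H_r$ |
|---|---|---|
| $q=1$ | $\approx n^{-r/d}$ | $\preceq n^{-2r/(2r+d)}+n^{-r/(d-1)}$ |
| $q=2$ | $\gtrsim n^{-(2r-1)/(2r+d-2)}$ | $\approx n^{-2r/(2r+d)}$ |

*In each row, the left entry exceeds the right entry by a positive power of $n$.*

### 5.5 Minimax rates for linear smoothers

**Proposition 4.** *For every $\epsilon>0$, $R_L(P,\tau)\preceq\tau^2\mu(\epsilon)+W_\mu(\epsilon)^2$. For power profiles with $\rho_j=\sigma=1$ and $s>1/2$, this gives $R_L\preceq n^{-(2s-1)/(2s)}$.*

Sadhanala et al. (2021, Theorem 5) showed that linear smoothers lose half a degree of effective smoothness on the KTF class. By Proposition 4, they never lose more.

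### 5.6 Summary of rates

The table is for $q=1$, equal sides, equal power profiles and $\rho_j=\sigma=1$, with logarithms omitted. The KTF class attains every upper bound shown.

| Regime | $R$, lower bound | $R$, upper bound | $R_L$, upper bound |
|---|---|---|---|
| $s<1/2$ | $n^{-2s/(2s+1)}$ | $n^{-s}$ | $1$ |
| $s=1/2$ | $n^{-1/2}$ | $n^{-1/2}$ | $1$ |
| $s>1/2$ | $n^{-2s/(2s+1)}$ | $n^{-2s/(2s+1)}$ | $n^{-(2s-1)/(2s)}$ |

## 6 Metric entropy in continuous-time

The method does not need a finite lattice. Let $\nu=\nu_1\otimes\dots\otimes\nu_d$ be any product probability measure. Let $F_j\subset L^2(\nu_j)$ be closed, convex and symmetric, with gauge $|\cdot|_{F_j}$. Define
$$\mathcal F=\Big\{f\in L^2(\nu):\ \int|f(\cdot,x_{-j})|_{F_j}^2\,d\nu_{-j}\le1\ \text{ for all }j\Big\}.$$
This class contains every function whose slices in direction $j$ all lie in $F_j$, for each $j$. Let $\mathcal N(\cdot,\epsilon)$ denote the $L^2$ covering number.

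**Theorem 7.** *Suppose that $\log\mathcal N(F_j,\epsilon)\lesssim\epsilon^{-1/s_j}$ for all $\epsilon>0$, where each $s_j>1/2$. Then, for $0<\epsilon\le1/2$,*
$$\log\mathcal N(\mathcal F,\epsilon)\lesssim\epsilon^{-\gamma}\log^C(1/\epsilon),\qquad
\gamma=\max_{u\ge1}\Big\{2-2u+\sum_{j=1}^d\min\Big(\frac u{s_j},\frac1{s_j-1/2}\Big)\Big\}.$$
*For every choice of $s_1,\dots,s_d$, there are such classes with $\log\mathcal N(\mathcal F,\epsilon)\gtrsim\epsilon^{-\gamma}$ for all small $\epsilon$.*

The expression in braces is concave in $u$. At $u=1$ it has value $1/s$ and slope $1/s-2$. Hence $\gamma=\sum_j1/s_j$ if and only if $s\ge1/2$. If all $s_j$ equal $r$, then
$$\gamma=\max\Big\{\frac dr,\ \frac{d-1}{r-1/2}\Big\}.$$

**Remark 6.** For $r=1$ and $d\ge2$ this gives $\gamma=2(d-1)$. Up to logarithms, it recovers the bound of Gao and Wellner (2007) for coordinatewise monotone functions from the univariate entropy alone.

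**Remark 7.** Let $F_1=F_2$ be the variation-norm unit ball of shallow ReLU networks on a ball in $\mathbb R^3$. By Siegel and Xu (2024), $s_j=1$, while linear approximation to accuracy $\epsilon$ needs dimension of order at least $\epsilon^{-2}$. Counting parameters in a product of approximating subspaces therefore gives only $\epsilon^{-4}$. Theorem 7 gives entropy $\epsilon^{-2}$, up to logarithms.

## 7 Discussion

For $s\ge1/2$, the minimax theory of a Kronecker penalty reduces to that of its factors. We close with one consequence and two limitations.

**Scattered data.** Suppose the design is i.i.d. with a bounded density relative to $\nu$, the errors are Gaussian, and $f_0\in\mathcal F$ obeys a known uniform bound. Theorem 7 and the standard entropy bound (Yang and Barron, 1999) give an estimator with squared risk $n^{-2/(2+\gamma)}$, up to logarithms. We do not show that a convex program attains this rate.

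**Logarithms.** We have not optimized the powers of $L$. For KTF with equal orders, those in Sadhanala et al. (2021) are smaller.

**Tuning.** The choice $\lambda_n$ depends on the profiles. Adaptation to unknown profiles is not addressed.

## A Proofs

We use two standard facts about a seminorm $\Psi$ and a centered Gaussian vector $G$.

- **(G1)** By Gaussian concentration, $[\Psi(G)]\le2\,\mathbb E\Psi(G)$ and $\mathbb P\{\Psi(G)>(1+t)[\Psi(G)]\}\le e^{-t^2/2}$. Hence the maximum of at most $n$ such variables, however dependent, has root mean square at most $C\sqrt L$ times the largest individual one.
- **(G2)** If $\operatorname{Cov}G\le\operatorname{Cov}G'$, then $[\Psi(G)]\le[\Psi(G')]$.

White noise on $Z_j$ is denoted by $\xi_j$.

### A.1 Proof of Lemma 1

Write $h=h_{p,\delta}$.

(a) The support function of an intersection of two closed convex neighborhoods of $0$ is the infimal convolution of their support functions. Thus
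$$h(\xi)=\min_z\big\{\|z\|_{p'}+\delta^{-1}P^*(\xi-z)\big\}.$$
Let $z(\xi)$ be the minimizer of least Euclidean norm, and let $S$ be its linear part. Then $\xi-z(\xi)$ takes values in $(\ker P)^\perp$ and has linear part $I-S$. We have $\|z(\xi)\|_{p'}\le h(\xi)$ and $P^*(\xi-z(\xi))\le\delta h(\xi)$. Apply Theorem 1 to each of the two functions.

(b) Let $v(\xi)$ be the maximizer of least Euclidean norm in the definition of $h(\xi)$, and let $A$ be its linear part. Theorem 1 gives the two norm bounds. By (G1),
$$\operatorname{tr}A=\mathbb E\langle\xi,v(\xi)\rangle=\mathbb Eh(\xi)\ge\sqrt m/2 .$$
The map $v$ commutes with every permutation preserving $P$, and therefore so does $A$.

(c) We have $\operatorname{tr}B=\mathbb E\langle\xi,B\xi\rangle\le\mathbb E\big(h(\xi)\max\{\|B\xi\|_p,\delta P(B\xi)\}\big)$. Apply Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *Let $T=T_1\otimes\dots\otimes T_d$, let $\Psi$ be a seminorm on the range of $T_j$, and let $p\in[1,\infty]$. Then*
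$$\Big[\big\|\,x_{-j}\mapsto\Psi\big((T\xi)(\cdot,x_{-j})\big)\big\|_p\Big]\lesssim\sqrt L\;[\Psi(T_j\xi_j)]\prod_{i\ne j}[\|T_i\xi_i\|_p].$$
*In particular, $[\|T\xi\|_p]\lesssim\sqrt L\prod_i[\|T_i\xi_i\|_p]$.*

*Proof.* Let $w_i(x_i)$ be the standard deviation of $(T_i\xi_i)(x_i)$, and put $w(x_{-j})=\prod_{i\ne j}w_i(x_i)$. The covariance of $T\xi$ is the Kronecker product of the covariances of the $T_i\xi_i$. Hence
$$(T\xi)(\cdot,x_{-j})\ \overset{d}{=}\ w(x_{-j})\,T_j\xi_j. \tag{8}$$
So the function inside the norm is at most $w\cdot Y$, where $Y$ is a maximum of at most $n$ variables distributed as $\Psi(T_j\xi_j)$. By (G1), $[Y]\lesssim\sqrt L\,[\Psi(T_j\xi_j)]$.

Finally, $\|w\|_p=\prod_{i\ne j}\|w_i\|_p$, and Jensen's inequality gives
$$\|w_i\|_p=\sqrt{\pi/2}\;\big\|\mathbb E|T_i\xi_i|\big\|_p\le\sqrt{\pi/2}\;[\|T_i\xi_i\|_p].$$
The last claim is the case $\Psi=\|\cdot\|_p$. ∎

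Write $m_j(\delta)=m_q(P_j,\delta)$. From now on $K=CL$.

**Upper bound.** Set $\delta_0=\epsilon$. Given $\delta_l$, if $M(0)\le2M(\delta_l)$, set $\delta_{l+1}=0$ and stop. Otherwise use continuity to choose $\delta_{l+1}\in(0,\delta_l)$ with $M(\delta_{l+1})=2M(\delta_l)$. Since $1\le M\le n^2$, we reach $\delta_J=0$ with $J\lesssim L$.

For $l<J$, let $S_{j,l}$ be given by Lemma 1(a) for $(P_j,q,\delta_l)$. Let $S_{j,J}=I$, which obeys the same bounds with $\delta=0$. Put $S=\bigotimes_jS_{j,0}$. Telescoping first over scales and then over coordinates gives
$$I-S=\sum_{l<J}\sum_{j=1}^dT_{j,l},\qquad T_{j,l}=\Big(\bigotimes_{i<j}S_{i,l+1}\Big)\otimes(S_{j,l+1}-S_{j,l})\otimes\Big(\bigotimes_{i>j}S_{i,l}\Big). \tag{9}$$

The $j$th factor of $T_{j,l}$ equals $(I-S_{j,l})-(I-S_{j,l+1})$, so
$$\big[P_j^*\big((S_{j,l+1}-S_{j,l})\xi_j\big)\big]\le2K\delta_l\sqrt{m_j(\delta_{l+1})}.$$
Each other factor $T_i$ satisfies $[\|T_i\xi_i\|_{q'}]\le K\sqrt{m_i(\delta_{l+1})}$.

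For any $j$, Hölder's inequality over lines gives $P^*(u)\le\|x_{-j}\mapsto P_j^*(u(\cdot,x_{-j}))\|_{q'}$. Lemma 2 therefore yields
$$[P^*(T_{j,l}\xi)]\lesssim L^{d+1/2}\,\delta_l\sqrt{M(\delta_{l+1})}\lesssim L^{d+1/2}\,W_M(\epsilon).$$
Summing the $dJ$ terms gives the second bound in (5). The first follows directly from Lemma 2.

If $\|v\|_q\le1$ and $\epsilon P(v)\le1$, then $\langle\xi,v\rangle\le\|S\xi\|_{q'}+\epsilon^{-1}P^*((I-S)\xi)$. So (5) implies the upper bound in (4).

**Lower bound.** Fix $\delta\le\epsilon$. Take $A_j$ from Lemma 1(b) for $(P_j,q,\delta)$, and put $A=\bigotimes_jA_j$. Then $\operatorname{tr}A\ge2^{-d}\sqrt{M(\delta)}$, and Lemma 2 gives
$$[\|A\xi\|_q]+\delta[P(A\xi)]\lesssim L^{d+1/2}.$$
By Lemma 1(c),
$$\delta\sqrt{M(\delta)}\lesssim L^{d+1/2}\,\delta\sqrt{m_q(P,\delta)}\le L^{d+1/2}\,\epsilon\sqrt{m_q(P,\epsilon)}.\qquad∎$$

### A.3 Proofs of Theorem 3 and Proposition 4

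Apply Theorem 2 with $\min(q,2)$ in place of $q$. The conjugate exponent is then at least $2$, and $P^*$ is nonincreasing in $q$. So for each $\epsilon$ there is a matrix $S$ with
$$\mathbb E\|S\xi\|_2^2\preceq\mu(\epsilon),\qquad[P^*((I-S)\xi)]\preceq W_\mu(\epsilon). \tag{10}$$

**Theorem 3.** Suppose $\tau\xi=a+b$ with $P^*(b)\le\lambda$, and let $e=\hat\theta-\theta_0$. The optimality condition for (3) gives
$$\|e\|_2^2\le\langle a+b,e\rangle+\lambda P(\theta_0)-\lambda P(\hat\theta)\le\|a\|_2\|e\|_2+2\lambda P(\theta_0).$$
Hence $\|e\|_2^2\le\|a\|_2^2+4\lambda P(\theta_0)$.

Use (10) with $\epsilon=\delta_n$. By (G1) and the choice of $\lambda_n$, the event $\{\tau P^*((I-S)\xi)\le\lambda\}$ has probability at least $1-n^{-2}$. On this event take $a=\tau S\xi$, and off it take $a=\tau\xi$. Since $\mathbb E\|\xi\|_2^4\le3n^2$,
$$\mathbb E\|a\|_2^2\le\tau^2\,\mathbb E\|S\xi\|_2^2+\sqrt3\,\tau^2\preceq\tau^2\mu(\delta_n)=\delta_n^2 .$$
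The bound on $R$ follows because $\delta_n^2\le\tau W_\mu(\delta_n)$. ∎

**Proposition 4.** Use the estimator $S^{\mathsf T}y$. Its variance is $\tau^2\operatorname{tr}(SS^{\mathsf T})=\tau^2\mathbb E\|S\xi\|_2^2$. Its squared bias is
$$\|(I-S)^{\mathsf T}\theta_0\|_2^2=\mathbb E\langle(I-S)\xi,\theta_0\rangle^2\le[P^*((I-S)\xi)]^2\,P(\theta_0)^2 .$$
Now apply (10). For power profiles take $\epsilon=n^{-1/2}$. ∎

### A.4 Proof of Theorem 4

Write $\delta=\delta_n$ and $p=\max(q,2)$. Take $A_j$ from Lemma 1(b) for $(P_j,p,\delta)$.

**Step 1: flatten the spectrum.** Let $a_1\ge a_2\ge\cdots$ be the singular values of $A_j$, and let $\ell_j$ maximize $i\,a_i$ over $i$. Then $\operatorname{tr}A_j\le\sum_ia_i\le L\,\ell_ja_{\ell_j}$.

Let $\Pi_j$ project onto the first $\ell_j$ left singular vectors. Put $B_j=a_{\ell_j}\Pi_j$ and $t_j=a_{\ell_j}\sqrt{\ell_j}$. Since $B_jB_j^{\mathsf T}\le A_jA_j^{\mathsf T}$, fact (G2) gives
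$$t_j=[\|B_j\xi_j\|_2]\le[\|B_j\xi_j\|_p]\le K,\qquad[P_j(B_j\xi_j)]\le K/\delta .$$
Also $t_j\sqrt{\ell_j}=\operatorname{tr}B_j\succeq\sqrt{\mu_j(\delta)}$. It follows that $\ell_j\succeq\mu_j(\delta)$.

**Step 2: the amplitude is not small.** Suppose $t_j<1$. Lemma 1(c), with exponent $2$ and scale $t_j\delta$, gives
$$\sqrt{\mu_j(\delta)}\preceq\operatorname{tr}B_j\le(1+K)\,t_j\sqrt{m_2(P_j,t_j\delta)}\preceq t_j^{\,1-1/(2s_j)}\sqrt{\mu_j(\delta)} .$$
Since $s_j>1/2$, we get $t_j\succeq1$. This also holds trivially if $t_j\ge1$.

**Step 3: the prior.** Write $\bigotimes_jB_j=b\Pi$, where $\Pi$ is an orthogonal projection of rank $\ell=\prod_j\ell_j$. By Steps 1 and 2, $\ell\succeq\mu(\delta)$ and $b^2\ell=\prod_jt_j^2\succeq1$. By Lemma 2, $[P(b\Pi\xi)]\le\Lambda/\delta$ for some $\Lambda\preceq1$.

Draw $\theta_0=\beta\Pi\xi'$, where $\beta=b\delta/(8\Lambda)$ and $\xi'$ is an independent white noise. Then $\mathbb P\{P(\theta_0)>1\}\le1/64$.

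Given $y$, the vector $\theta_0$ is distributed as its posterior mean plus $\sqrt v\,\Pi\xi''$, where $\xi''$ is white noise and $v=\beta^2\tau^2/(\beta^2+\tau^2)$. For any estimator, the inequalities of Anderson and Paley–Zygmund give
$$\mathbb P\{\|\hat\theta-\theta_0\|_2^2\ge v\ell/4\}\ge\mathbb P\{\chi^2_\ell\ge\ell/4\}\ge3/16 .$$
So with probability at least $11/64$, this event occurs and $P(\theta_0)\le1$. Therefore
$$R(P,\tau)\gtrsim v\ell\gtrsim\min(\beta^2\ell,\ \tau^2\ell)\succeq\min(\delta^2,\ \tau^2\mu(\delta))=\delta_n^2 .\qquad∎$$

### A.5 Proof of Proposition 1

The forward implication is Corollary 1 with $d=1$ and $q=2$. For the converse, suppose that $\kappa^{-1}\delta^2\le R(P,\delta/\sqrt{\mu(\delta)})\le\kappa\delta^2$ for all $\delta$, with $1\le\kappa\preceq1$.

**Lower bound on $m_2$.** At noise level $t$, the error $e$ of least squares over $\{P\le1\}$ has $P(e)\le2$. For any $\epsilon>0$ it satisfies
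$$\|e\|_2^2\le t\langle\xi,e\rangle\le t\,h_{2,\epsilon}(\xi)\max\{\|e\|_2,2\epsilon\}.$$
Thus $R(P,t)\le4\epsilon^2+t^2m_2(P,\epsilon)$. Taking $\delta=\sqrt{8\kappa}\,\epsilon$ and $t=\delta/\sqrt{\mu(\delta)}$ gives $m_2(P,\epsilon)\ge\mu(\delta)/(2\kappa)\succeq\mu(\epsilon)$.

**Upper bound on $m_2$.** Define $\eta\le1/2$ by $(\eta/2)^{1-1/(2r)}=1/4$. Take a maximal $\eta\delta$-separated subset of $\{P\le1,\ \|\cdot\|_2\le\delta\}$, and let $T$ be its size.

Put $\delta'=\eta\delta/(4\sqrt\kappa)$ and $t=\delta'/\sqrt{\mu(\delta')}$. At noise level $t$, some estimator has risk at most $2\kappa\delta'^2=\eta^2\delta^2/8$. By Markov's inequality, it identifies each point of the subset with probability at least $1/2$. Fano's inequality then gives
$$\log T\le\delta^2/t^2+2\log2\preceq\mu(\delta).$$

Let $\omega(\delta)=\delta\sqrt{m_2(P,\delta)}$. Every point of the set differs from a point of the subset by a vector with $P\le2$ and norm at most $\eta\delta$. Hence
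$$\omega(\delta)\le CL^C\delta\sqrt{\mu(\delta)}+2\,\omega(\eta\delta/2).$$
Iterate this inequality. By the choice of $\eta$, the $l$th term is at most $2^{-l}CL^C\delta\sqrt{\mu(\delta)}$. The remainder after $l$ steps is at most $\eta^l\delta\sqrt N$, which tends to zero. So $m_2(P,\delta)\preceq\mu(\delta)$. ∎

### A.6 Proof of Proposition 2

Take $A$ from Lemma 1(b) with $p=1$. It commutes with a transitive group, so all entries of $A\xi$ have the same standard deviation. This common value is $\sqrt{\pi/2}\,\mathbb E\|A\xi\|_1\lesssim K$. By (G1), $[\|A\xi\|_\infty]\lesssim K\sqrt L$.

Lemma 1(c) with $p=\infty$ now gives $\sqrt{m_1}\le2\operatorname{tr}A\lesssim L^{3/2}\sqrt{m_\infty}$. The reverse inequality is monotonicity in $p$. ∎

### A.7 Proof of Proposition 3

We record two standard constructions, which are used again below.

**Piecewise polynomials** (as in Alpert, 1993). Bisect $\{1,\dots,N\}$ repeatedly, as evenly as possible. For $0\le l\le J=\lceil\log_2N\rceil$, the nonempty intervals at level $l$ have length $\asymp N2^{-l}$. Let $Q_l$ be the orthogonal projection onto vectors that are polynomials of degree less than $r$ on each such interval. Then $Q_J=I$. Put $\Delta_0=Q_0$ and $\Delta_l=Q_l-Q_{l-1}$.

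On any interval of integers, such a polynomial $g$ satisfies $\max g^2\lesssim\operatorname{avg}g^2$. This is trivial for bounded lengths, and for large lengths it follows from equivalence of norms and Riemann sums. So $Q_l$ is block diagonal with entries $\lesssim2^l/N$ in absolute value. Consequently $Q_l$ and $\Delta_l$ have bounded absolute row and column sums, and the entries of $Q_l\xi$ and $\Delta_l\xi$ have variance $\lesssim2^l$.

On an interval of length $b$, subtract from $v$ a polynomial that agrees with it at the first $\min(r,b)$ points. The remainder is an $r$-fold cumulative sum of $D^{(r)}v$. It is therefore bounded by $b^{r-1}$ times the sum of $|D^{(r)}v|$ over the interval. Since $\Delta_l$ annihilates the piecewise polynomials of level $l-1$,
$$\|\Delta_lv\|_1\lesssim2^{-lr}V_r(v),\qquad\|\Delta_lv\|_\infty\lesssim2^{-lr}H_r(v)\qquad(l\ge1). \tag{11}$$

**Bumps.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals $1$ on $[-1/4,1/4]$. For an integer $2\le a\le N$, let $b=\lfloor N/a\rfloor$ and $\phi_i(x)=\psi(x/b-i)$ for $i=1,\dots,a$. These vectors have disjoint supports, and
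$$\|\phi_i\|_1\asymp\|\phi_i\|_2^2\asymp1/a,\qquad V_r(\phi_i)\lesssim a^{r-1},\qquad H_r\Big(\sum_i\pm\phi_i\Big)\lesssim a^r. \tag{12}$$
For $a=1$ take $\phi_1\equiv1$, whose penalty is zero.

**The proof.** By scaling we may take $\rho=1$. By monotonicity it suffices to show that $m_1(V_r,\delta)\preceq\mu(\delta)\lesssim m_\infty(H_r,\delta)$.

If $\mu(\delta)=N$, the first bound follows from $\mathbb E\|\xi\|_\infty^2\lesssim NL$. Otherwise let $l$ be least with $2^l\ge\mu(\delta)$, so that $2^{-lr}\le\delta$. Write
$$\langle\xi,v\rangle=\langle Q_l\xi,v\rangle+\sum_{i>l}\langle\Delta_i\xi,\Delta_iv\rangle .$$
By (11) and (G1),
$$\sqrt{m_1(V_r,\delta)}\lesssim\sqrt L\,\Big(2^{l/2}+\delta^{-1}\sum_{i>l}2^{i(1/2-r)}\Big)\lesssim\sqrt{L\mu(\delta)} .$$

For the second bound, let $a=\lfloor\mu(\delta)\rfloor$ and $v=c\sum_i\operatorname{sign}(\langle\xi,\phi_i\rangle)\phi_i$. By (12), this vector is feasible for small $c$, and $\mathbb E\langle\xi,v\rangle\gtrsim\sqrt a$. ∎

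### A.8 Proofs of Theorem 5 and Corollary 2

**Theorem 5.** The upper bound follows from Theorem 3 and Proposition 3.

For the lower bound, fix $\delta\le\delta_n$. Put $a_j=\lfloor\mu_j(\delta)\rfloor$ and $a=\prod_ja_j\asymp\mu(\delta)$. By (12), each bump in direction $j$ has $P_j(\phi)\lesssim1/(\delta a_j)$. The normalized tensor products of bumps are thus orthonormal vectors $e_1,\dots,e_a$ with $P(e_i)\lesssim1/(\delta\sqrt a)$.

Let $T=\lfloor c\,\delta\sqrt a/\tau\rfloor$. Since $\delta\le\tau\sqrt{\mu(\delta)}$, for small $c$ we have $T\le a$, and all the vectors $\tau\sum_{i\le T}\pm e_i$ satisfy $P\le1$. The uniform prior on the signs gives $R\gtrsim T\tau^2$. The constant signals give $R\ge\tau^2$. Hence
$$R\gtrsim(T+1)\tau^2\gtrsim\tau\delta\sqrt{\mu(\delta)} .$$
Take the supremum over $\delta\le\delta_n$. ∎

**Corollary 2.** Let $z=C_n/n$. The class is $\{P\le1\}$ with $\rho_j=N^{r_j}z$. For $\delta\le z$ we have $\mu(\delta)=n$. For $z\le\delta\le z^{1/(2s+1)}$, the lower restriction on $z$ ensures that $\rho_j\ge\delta$ for every $j$, so $\mu(\delta)=n(z/\delta)^{1/s}$. Therefore $\delta_n=z^{1/(2s+1)}$ and $\tau W_\mu(\delta_n)=\max\{z,\ z^{2/(2s+1)}\}$. ∎

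### A.9 Proof of Theorem 6

**The penalty $V_r$.** For $q=1$, apply Theorem 5. The supremum in $W_\mu$ is attained at $\delta=N^{-r}$.

For $q=2$, let $a=\lfloor n^{1/(2r+d-2)}\rfloor\le N$. Keep the $a^{d-1}$ tensor bumps whose indices sum to $0$ modulo $a$. Each line meets at most one of them. So every signed sum of these bumps, multiplied by $ca^{1-r}$, has $P\le1$. Each summand has squared norm $\asymp a^{2-2r-d}\asymp1/n$. The uniform prior on the signs gives $R\gtrsim a^{d-1}/n$, which is the stated bound.

**The penalty $H_r$.** The lower bound for $q=2$ is Theorem 4. For the upper bounds, let $p=d/(d-1)$ if $q=1$, and $p=2$ if $q=2$. Put $\|u\|_{(j)}=\|\max_{x_j}|u|\,\|_q$. Then
$$\|u\|_p\le\prod_j\|u\|_{(j)}^{1/d}. \tag{13}$$
For $q=1$ this is the Loomis–Whitney inequality, and for $q=2$ it is immediate.

Let $P(\theta)\le1$. For a multi-index $\mathbf l\ne0$, put $\theta_{\mathbf l}=(\bigotimes_j\Delta_{l_j})\theta$ and $a=2^{\sum_jl_j}$. We claim that $\|\theta_{\mathbf l}\|_{(j)}\lesssim2^{-rl_j}$ for every $j$.

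- If $l_j\ge1$, use (11) in direction $j$. The other factors have bounded absolute row and column sums, so they are bounded in $\|\cdot\|_{(j)}$.
- If $l_j=0$, the entries of $Q_0$ are $\lesssim1/N$, so $\|\theta_{\mathbf l}\|_{(j)}\lesssim\|\theta_{\mathbf l}\|_q$. This is $\lesssim1$ by the first case, applied in a direction with nonzero index.

By (13), $\|\theta_{\mathbf l}\|_p\lesssim a^{-s}$.

The range of $\bigotimes_j\Delta_{l_j}$ has an orthonormal basis of $\lesssim a$ vectors. These are bounded by $C\sqrt a$ and supported on boxes of measure $\asymp1/a$ with bounded overlap. By Hölder's inequality, the coefficients $c_i$ of $\theta$ in this block satisfy $\sum_i|c_i|^p\lesssim a^{1-p/2-sp}$. Hence
$$\sum_i\min(c_i^2,\tau^2)\lesssim\min\{a\tau^2,\ \tau^{2-p}a^{1-p/2-sp}\}\lesssim n^{-2s/(2s+1)}+n^{-sp}.$$
For the last step, use the first term when $a\le n^{1/(2s+1)}$. For $n^{1/(2s+1)}\le a\lesssim n$, the second term is monotone in $a$, so it suffices to evaluate it at the two endpoints.

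There are $\lesssim L^d$ blocks, and the block $\mathbf l=0$ has bounded dimension. Soft thresholding in the resulting orthonormal basis has risk at most $(2\log n+1)(\tau^2+\sum\min(c_i^2,\tau^2))$, where the sum is over all coefficients (Donoho and Johnstone, 1994). This gives both upper bounds. The comparison of exponents follows from $d>2r$. ∎

### A.10 Proof of Theorem 7

In this proof, $\preceq$ hides powers of $\log(1/\epsilon)$. For $\delta\le\epsilon$ set
$$\mu_j(\delta)=\min\{\delta^{-1/s_j},\ \epsilon^{-1/(s_j-1/2)}\},\qquad\mu=\prod_j\mu_j .$$
Substituting $\delta=\epsilon^u$ shows that $W_\mu(\epsilon)^2=\epsilon^{2-\gamma}$.

**Step 1: reduction to finite dimensions.** We use a standard volume argument (compare Li and Siegel, 2024). Choose elements of $F_j$ one at a time, each at distance more than $\epsilon$ from the span of the earlier ones.

After $b$ steps, their symmetric convex hull has volume at least $(2\epsilon)^b/b!$. Covering it by balls of radius $c\epsilon/\sqrt b$ therefore takes at least $e^b$ balls. The entropy hypothesis gives $b\lesssim(\epsilon/\sqrt b)^{-1/s_j}$.

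So the process stops at a subspace $U_j$ with $\dim U_j\lesssim\epsilon^{-1/(s_j-1/2)}$, which approximates $F_j$ to within $\epsilon$. Let $\Pi_j$ project onto $U_j$, and put $\Pi=\bigotimes_j\Pi_j$. Applying this approximation on each line gives $\|f-\Pi f\|_2\le d\epsilon$ for all $f\in\mathcal F$.

**Step 2: splitting the noise.** Let $P_j$ be the norm on $U_j$ with unit ball $\Pi_jF_j$. Dudley's inequality and the bound on $\dim U_j$ give $m_2(P_j,\delta)\lesssim\mu_j(\delta)$ for $\delta\le\epsilon$. Lemma 1(a) with $p=2$ uses only the Euclidean structure, so it applies on $U_j$, with $K\lesssim\log(1/\epsilon)$.

Let $\delta_l=2^{-l}\epsilon$. Choose $J\lesssim\log(1/\epsilon)$ so that $\mu_j(\delta_J)=\epsilon^{-1/(s_j-1/2)}$ for all $j$. Take $S_{j,l}$ from Lemma 1(a) at scale $\delta_l$ for $l<J$, and set $S_{j,J}=I$. For all $l\le J$, with $\xi_j$ standard Gaussian in $U_j$,
$$[\|S_{j,l}\xi_j\|_2]\preceq\sqrt{\mu_j(\delta_l)},\qquad[P_j^*((I-S_{j,l})\xi_j)]\preceq\delta_l\sqrt{\mu_j(\delta_l)} .$$

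Let $\xi$ be standard Gaussian in $\bigotimes_jU_j$. Identity (8) still holds, and $\langle u,g\rangle\le P_j^*(u)\,|g|_{F_j}$ for $u\in U_j$. Cauchy–Schwarz over lines therefore gives, for any $T=\bigotimes_iT_i$,
$$\mathbb E\sup_{f\in\mathcal F}\langle T\xi,f\rangle\le[P_j^*(T_j\xi_j)]\prod_{i\ne j}[\|T_i\xi_i\|_2].$$
Apply this to each term of (9), using $\mu_j(\delta_{l+1})\le4\mu_j(\delta_l)$. With $S=\bigotimes_jS_{j,0}$, we obtain
$$\mathbb E\sup_{f\in\mathcal F}\langle(I-S)\xi,f\rangle\preceq\epsilon^{1-\gamma/2},\qquad\mathbb E\|S\xi\|_2\preceq\sqrt{\mu(\epsilon)}\le\epsilon^{-\gamma/2}.$$

**Step 3: covering.** By Step 2, the part of $\Pi\mathcal F$ in any ball of radius $t\ge\epsilon$ has Gaussian width $\preceq t\epsilon^{-\gamma/2}$. By Sudakov's inequality, its entropy at radius $t/2$ is $\preceq\epsilon^{-\gamma}$. The class $\mathcal F$ is bounded because $F_1$ is, so $O(\log(1/\epsilon))$ halvings reach radius $\epsilon$. With Step 1, this gives $\log\mathcal N(\mathcal F,(d+1)\epsilon)\preceq\epsilon^{-\gamma}$. Rescaling $\epsilon$ proves the upper bound.

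**Step 4: sharpness.** Let each $\nu_j$ be Lebesgue measure on $[0,1]$. Let $h_I$ be the Haar function with values $\pm1$ on a dyadic interval $I$, and let $F_j$ be the closed convex hull of the functions $\pm|I|^{s_j-1}h_I$. This is the image of the $\ell_1$ ball under a diagonal operator into $\ell_2$ with entries $\asymp i^{1/2-s_j}$. Its entropy is $\asymp\epsilon^{-1/s_j}$ as $\epsilon\to0$ (Carl, 1981).

Let $u$ attain the maximum defining $\gamma$, and put $\delta=\epsilon^u$. Let $a_j$ be the largest power of two not exceeding $\mu_j(\delta)$, and divide $[0,1]^d$ into $a=\prod_ja_j$ boxes. Select each box independently with probability $p=(\delta/\epsilon)^2$, so that $pa\asymp\epsilon^{-\gamma}$.

Let $n_j(x_{-j})$ count the selected boxes on a line in direction $j$. By the inequalities of Chebyshev and Markov, for small $\epsilon$ there is a selection of at least $pa/2$ boxes with
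$$\int n_j^2\,d\nu_{-j}\lesssim pa_j+(pa_j)^2\quad\text{for all }j .$$
On each selected box, place the tensor Haar function with amplitude $c\epsilon^2/\delta$ and an arbitrary sign. The resulting function $f$ satisfies
$$\int|f(\cdot,x_{-j})|_{F_j}^2\,d\nu_{-j}\le\frac{c^2\epsilon^4}{\delta^2}\,a_j^{2s_j-2}\int n_j^2\,d\nu_{-j}\lesssim c^2\big(\epsilon^2a_j^{2s_j-1}+\delta^2a_j^{2s_j}\big)\le2c^2 .$$
So $f\in\mathcal F$ for small $c$. The Varshamov–Gilbert bound gives $e^{c'pa}$ such functions at mutual distance $\gtrsim(\epsilon^2/\delta)\sqrt p=\epsilon$. Rescaling $\epsilon$ completes the proof. ∎
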